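# Sharp Convergence Rates for Relaxed Splitting Schemes

Claude

*Autonomous unpublished manuscript*

**Arbitrary Relaxation Operators & Optimality of Schur-Based Relaxation**

## Abstract

Sequential schemes solve a coupled system one equation at a time, and a relaxation operator is usually added to make them converge. Nuca, Storvik, Radu and Icardi gave a sufficient convergence condition for symmetric, coercive relaxation operators, and noted that it does not explain the benefit of Schur-based ones. We replace their condition by a numerical radius $r$, defined for every bounded linear relaxation operator. It bounds the rate for all continuous, strongly monotone systems with a linear explicit part. For block-Gauss-Seidel iterations with block-diagonal relaxation and a block-diagonal coercivity bound, $r<1$ is necessary and sufficient for linear convergence on all complex systems of the class, and $r$ is then the exact worst-case rate. In this setting we find the best attainable rate exactly for consistently ordered couplings. For arbitrary couplings of $n$ fields we find it up to an additive term $\lceil\log_2n\rceil^2$ in $(1-r^2)^{-1}$. For two fields, a suitably weighted Schur-based relaxation converges for every coercive linear system, without further conditions on the coupling. When only one equation is relaxed, and a coercivity condition on the Schur complement holds, the approximate Schur complement has the best worst-case rate among all linear relaxation operators.

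**Keywords:** splitting schemes, relaxation operator, approximate Schur complement, numerical radius, block-Gauss-Seidel

## 1. Introduction

Coupled differential equations are often solved sequentially. Each equation is passed to its own solver, and an inner loop restores the coupling. Existing codes can then be reused, but the loop may diverge. The usual remedy is a relaxation term, as in the fixed-stress scheme of poromechanics [2].

Nuca, Storvik, Radu and Icardi [1] studied this procedure for a general linear system $\mathcal Aw=f$. They split $\mathcal A=\mathcal A_i+\mathcal A_e$ into an implicit and an explicit part and iterate

$$(\mathcal A_i+\mathcal L)w^{k+1}=(\mathcal L-\mathcal A_e)w^k+f.$$

Their main theorem [1, Theorem 2] assumes that $\mathcal A$ has coercivity constant $\alpha>0$ and that $\mathcal L$ is symmetric with coercivity constant $\alpha_{\mathcal L}>0$. It asserts convergence when

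$$\frac{\|\mathcal A_e\|^2}{2\alpha_{\mathcal L}}+\|\mathcal L\|-\alpha_{\mathcal L}\le2\alpha. \tag{1}$$

For general splittings the first term has to be doubled (Remark 2). The condition confines the spectrum of $\mathcal L$ to an interval of length $2\alpha$, and the theorem excludes non-symmetric, singular and indefinite relaxation operators. The Schur-based operators proposed in [1] are often of these kinds. A theory that exploits their structure is left open there, as is the analysis of larger and non-linear systems.

Sharper results are known under additional structure. For Biot's equations, contraction was proved in [2], and the optimal scalar parameter was found in [3] by a reduction to the Schur complement. That reduction is studied for non-symmetric matrices in [4]. Recent analyses treat negative stabilisation for a symmetric coupling [5] and a poroelastic coupling that is not skew-adjoint [6]. Zhang and Benzi [7] prove convergence of P-regular splittings of non-Hermitian positive definite matrices, which here requires $\mathcal L-\mathcal A_e$ to be Hermitian. The scheme is also a warped resolvent iteration in the sense of [8]. To our knowledge, these works give neither the worst-case rate for an arbitrary relaxation operator nor the optimum over such operators.

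We obtain the following results.

- Theorem 1 bounds the rate for any linear $\mathcal L$, any number of fields and a non-linear monotone implicit part.
- Theorem 2 shows that the bound is exact over complex spaces. For block-diagonal relaxation and coercivity bound, it is attained by a genuine block-Gauss-Seidel iteration, and Theorem 3 optimises it.
- Corollary 1 removes $\|\mathcal L\|$ from (1). For two-field block-Gauss-Seidel iterations with upper coupling block $B$, the condition becomes $\|B\|^2<8\alpha\alpha_{\mathcal L}$, which is sharp when $\|B\|\ge2\alpha$.
- Theorems 4–6 prove convergence of Schur-based relaxation for two fields and identify classes on which it is optimal.

The paper is organised as follows. Section 2 presents the model problems and Section 3 the iteration. Section 4 contains the general convergence analysis, and Section 5 treats Schur-based methods. Section 6 applies the results to the model problems.

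## 2. Model problems

### 2.1 Quad-Laplacian and dual-porosity flow

We use the two examples of [1], on a bounded domain $\Omega$ with homogeneous Dirichlet conditions. The Quad-Laplacian is

$$-\nabla\cdot(m_{uu}\nabla u+m_{uv}\nabla v)=f_1,\qquad-\nabla\cdot(m_{vu}\nabla u+m_{vv}\nabla v)=f_2. \tag{2}$$

We assume that the real coefficient matrix is bounded and has a uniformly positive definite symmetric part. The restriction $m_{uv}=-m_{vu}$ of [1] is not needed. The dual-porosity model is

$$-\nabla\cdot(m_u\nabla u)+\beta(u-v)=f_1,\qquad-\nabla\cdot(m_v\nabla v)+\beta(v-u)=f_2, \tag{3}$$

with bounded, uniformly positive mobilities and a constant $\beta>0$.

### 2.2 General coupled systems

Let $W=W_1\times\dots\times W_n$ be a product of complex Hilbert spaces, each identified with its dual. Inner products are linear in the first argument, and all linear operators are bounded. We write

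$$\operatorname{Re}S=\frac{S+S^*}2,\qquad\operatorname{Im}S=\frac{S-S^*}{2i},\qquad\nu(S)=\sup_{\|x\|=1}|\langle Sx,x\rangle|.$$

For self-adjoint, coercive $S$ we put $\langle x,y\rangle_S=\langle Sx,y\rangle$ and $\|x\|_S^2=\langle Sx,x\rangle$.

Given a self-adjoint $H$, a map $F$ is *$H$-monotone* if it is continuous and

$$\operatorname{Re}\langle F(x)-F(y),x-y\rangle\ge\langle H(x-y),x-y\rangle\qquad\forall x,y.$$

For linear $F$ this means $\operatorname{Re}F\ge H$. If $H$ is coercive, then $F$ is bijective by the Browder–Minty theorem [9].

We consider $\mathcal A(w)=f$, where $\mathcal A$ is $\mathcal H$-monotone and $\mathcal H$ is self-adjoint and coercive. The setting of [1] is that of linear $\mathcal A$ with $\mathcal H=\alpha I$.

Our upper bounds also hold for real problems, provided that $\nu$ and the rate $r$ below are computed on the complexification. The extremal systems of Theorems 2 and 6 are complex or, equivalently, real with two copies of each field.

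## 3. Block-iterative methods with relaxation

Let $\mathcal A_e$ and $\mathcal L$ be linear, and put $\mathcal N=\mathcal L-\mathcal A_e$. The relaxed splitting scheme reads

$$\mathcal A(w^{k+1})+\mathcal N(w^{k+1}-w^k)=f. \tag{4}$$

It is a *block-Gauss-Seidel* iteration if $\mathcal A_e$ is strictly block upper triangular and $\mathcal A_i=\mathcal A-\mathcal A_e$ is block lower triangular. The error is $e^k=w^k-w$.

Define

$$\mathcal G=\mathcal H+\operatorname{Re}\mathcal N,\qquad\Phi(\zeta)=\mathcal H+\operatorname{Re}\big((1-\zeta)\mathcal N\big)=\mathcal G-\operatorname{Re}(\zeta\mathcal N),$$

and the *rate*

$$r=r(\mathcal L)=\inf\big\{\rho>0:\ |\langle\mathcal Nx,x\rangle|\le\rho\langle\mathcal Gx,x\rangle\ \ \forall x\big\}, \tag{5}$$

with $\inf\emptyset=\infty$. When finite, $r$ equals $\nu(\mathcal G^{-1/2}\mathcal N\mathcal G^{-1/2})$.

**Lemma 1.** *Let $\rho>0$.*

*(i) $r\le\rho$ if and only if $\Phi(\zeta)\ge0$ for all $|\zeta|=1/\rho$.*

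*(ii) If $r<\infty$, then $(1-r)\mathcal G\le\mathcal H\le(1+r)\mathcal G$. In particular, $\mathcal G$ is coercive.*

*(iii) Suppose that $\mathcal H\ge\sum_jR_j^*\mathcal H_jR_j$ and $\mathcal N=\sum_jR_j^*\mathcal N_jR_j$. If every pair $(\mathcal H_j,\mathcal N_j)$ has rate at most $\rho$, then $r\le\rho$. The same holds for integrals of quadratic forms.*

*Proof.* Any admissible $\rho$ in (5) forces $\mathcal G\ge0$, so the inequality in (5) holds exactly for $\rho\ge r$. The minimum of $\langle\Phi(\zeta)x,x\rangle$ over $|\zeta|=1/\rho$ is $\langle\mathcal Gx,x\rangle-\rho^{-1}|\langle\mathcal Nx,x\rangle|$, which gives (i). Part (ii) follows from $\mathcal H=\mathcal G-\operatorname{Re}\mathcal N$. Part (iii) follows from (i), because $\Phi$ is linear in $(\mathcal H,\mathcal N)$. ∎

## 4. Convergence analysis of relaxed splitting schemes

### 4.1 Convergence of the monolithic iteration

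**Theorem 1.** *Suppose that $r<\infty$. For every $\mathcal H$-monotone $\mathcal A$, the iteration (4) is well defined and*

$$\|e^k\|_{\mathcal G}\le2r^k\|e^0\|_{\mathcal G}\qquad(k\ge1).$$

*In particular, it converges linearly if $r<1$.*

*Proof.* The map $\mathcal A+\mathcal N$ is $\mathcal G$-monotone, hence bijective. The error equation is

$$\mathcal A(w^j)-\mathcal A(w)+\mathcal Ne^j=\mathcal Ne^{j-1}.$$

Fix $\rho>r$ and put $y_j=\rho^{-j}e^j$. Testing with $e^j$ gives

$$\|y_j\|_{\mathcal G}^2\le\rho^{-1}\operatorname{Re}\langle\mathcal Ny_{j-1},y_j\rangle\qquad(j\ge1). \tag{6}$$

Let $z_j=y_j$ for $j<k$, let $z_k=y_k/2$, and put $z(t)=\sum_{j=0}^kz_j\exp(ijt)$. By Lemma 1(i),

$$0\le\frac1{2\pi}\int_0^{2\pi}\big\langle\Phi(\rho^{-1}\exp(it))z(t),z(t)\big\rangle\,dt=\sum_{j=0}^k\|z_j\|_{\mathcal G}^2-\rho^{-1}\operatorname{Re}\sum_{j=1}^k\langle\mathcal Nz_{j-1},z_j\rangle.$$

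By (6), the right-hand side is at most $\|y_0\|_{\mathcal G}^2+\frac14\|y_k\|_{\mathcal G}^2-\frac12\|y_k\|_{\mathcal G}^2$. Hence $\|y_k\|_{\mathcal G}\le2\|y_0\|_{\mathcal G}$. Let $\rho\downarrow r$. ∎

**Remark 1.** When $\mathcal A+\mathcal N=\mathcal G$, this is the bound $\|T^k\|\le2\nu(T)^k$ that follows from Berger's power inequality and was applied to iterative methods in [10]. The use of Parseval's identity for non-linear problems is the idea behind the circle criterion [11]. For self-adjoint $\mathcal N$, the condition $r<1$ says that $\mathcal H+2\mathcal N$ is coercive, which is the condition of [7].

The next theorem shows that Theorem 1 loses nothing in the rate, even if the triangular structure is imposed.

**Theorem 2.** *Suppose that $r>0$.*

*(a) There are a linear $\mathcal A$ with $\operatorname{Re}\mathcal A\ge\mathcal H$ and a number $\lambda$ with $|\lambda|=\min\{r,1\}$ such that $\lambda(\mathcal A+\mathcal N)-\mathcal N$ is not invertible.*

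*(b) If $\mathcal H$ and $\mathcal L$ are block diagonal and $\mathcal A_e$ is strictly block upper triangular, then $\mathcal A$ can be chosen so that (4) is a block-Gauss-Seidel iteration. If also $r\ge1$, its coupling can be chosen block-skew-symmetric.*

Thus, if $r<1$, the iteration operator $(\mathcal A+\mathcal N)^{-1}\mathcal N$ of this system has spectral radius $r$. If $r\ge1$, that operator is either undefined or has spectrum on the unit circle.

*Proof.* The function $m(\zeta)=\inf_{\|x\|=1}\langle\Phi(\zeta)x,x\rangle$ is continuous, and $m(1)>0$. We claim that it vanishes at some $\zeta$ with $|\zeta|=1/\min\{r,1\}$.

If $r\le1$, then $m\ge0$ on the circle $|\zeta|=1/r$. If it had no zero there, it would be positive on a slightly larger circle, contradicting Lemma 1(i). If $r>1$, then $m$ takes a negative value on the unit circle, and the intermediate value theorem applies.

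At such a point, $\zeta\ne1$ and $\Phi(\zeta)$ is positive semidefinite but not invertible. For $\operatorname{Re}\gamma\ge1$ define

$$\mathcal A=\gamma\Phi(\zeta)-(1-\zeta)\mathcal N.$$

Then

$$\operatorname{Re}\mathcal A=\mathcal H+(\operatorname{Re}\gamma-1)\Phi(\zeta)\ge\mathcal H,\qquad\mathcal A+\mathcal N-\zeta\mathcal N=\gamma\Phi(\zeta).$$

This proves (a) with $\lambda=1/\zeta$.

For (b), choose $\gamma=2\zeta/(\zeta-1)$. This is allowed, because

$$\operatorname{Re}\gamma-1=\frac{|\zeta|^2-1}{|\zeta-1|^2}\ge0.$$

The strictly upper block part of $\Phi(\zeta)$ is $\frac12(\zeta-1)\mathcal A_e$. That of $\mathcal A$ is therefore $\zeta\mathcal A_e+(1-\zeta)\mathcal A_e=\mathcal A_e$, as required. If $|\zeta|=1$, then $\operatorname{Re}\mathcal A=\mathcal H$ is block diagonal, so the coupling is block-skew-symmetric. ∎

We now return to the hypotheses of [1].

**Corollary 1.** *Let $\mathcal H=\alpha I$, let $\mathcal L$ be self-adjoint with coercivity constant $\alpha_{\mathcal L}>0$, and put $\nu=\nu(\mathcal A_e)\le\|\mathcal A_e\|$. If $\nu^2<2\alpha\alpha_{\mathcal L}$, then*

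$$r^2\le\max_{\ell\in\{\alpha_{\mathcal L},\|\mathcal L\|\}}\frac{\ell^2}{\ell^2+2\alpha\ell-\nu^2}<1. \tag{7}$$

*For any values of the four constants with $\nu\ge\alpha$, there is a two-field block-Gauss-Seidel iteration whose spectral radius attains this bound when $\nu^2<2\alpha\alpha_{\mathcal L}$, and is at least one otherwise.*

*Proof.* Let $\|x\|=1$, $\ell=\langle\mathcal Lx,x\rangle$, $t=|1-\zeta|$ and $q(\ell)=1+2\alpha/\ell-\nu^2/\ell^2$. Since $2\operatorname{Re}(1-\zeta)=t^2+1-|\zeta|^2$,

$$\langle\Phi(\zeta)x,x\rangle\ge\alpha+\frac\ell2\big(t^2+1-|\zeta|^2\big)-\nu t=\frac\ell2\Big[\Big(t-\frac\nu\ell\Big)^2+q(\ell)-|\zeta|^2\Big]. \tag{8}$$

The function $q$ is concave in $1/\ell$, so its minimum over $[\alpha_{\mathcal L},\|\mathcal L\|]$ is attained at an endpoint. Lemma 1(i) gives (7).

For sharpness, take $\mathcal A_e=\begin{bmatrix}0&2\nu\\0&0\end{bmatrix}$ and $\mathcal L=\ell I$. The numerical range of $\mathcal A_e$ is the disc of radius $\nu$ about zero. Hence, for each $\zeta$, some $x$ gives equality in (8). Let $\nu\ge\alpha$.

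- If $2\alpha\ell>\nu^2$, then $|\alpha\ell-\nu^2|\le\nu\ell$. This is equivalent to $(1-\nu/\ell)^2\le q(\ell)\le(1+\nu/\ell)^2$. The circle $|\zeta|^2=q(\ell)$ therefore contains a point with $t=\nu/\ell$, and $r^2=1/q(\ell)$.
- If $2\alpha\ell\le\nu^2$, take $|\zeta|=1$ with $t=2\alpha/\nu\le2$. Then (8) is non-positive, so $r\ge1$.

Finally, form the direct sum of the examples with $\ell=\alpha_{\mathcal L}$ and $\ell=\|\mathcal L\|$, and apply Theorem 2(b). ∎

**Remark 2.** Condition (1) is not sufficient for every splitting. Take the block-Jacobi splitting of $\begin{bmatrix}1&3\\-3&1\end{bmatrix}$ with $\mathcal L=3I$. Then (1) holds strictly, but the iteration has the eigenvalues $(3\pm3i)/4$. The cause is a factor of two in the use of Young's inequality in [1].

For two-field block-Gauss-Seidel iterations, $\nu=\|B\|/2$, and we obtain more than is stated there. The condition is $\|B\|^2<8\alpha\alpha_{\mathcal L}$. With $\kappa=\|B\|/\alpha$, the choice $\mathcal L=(\nu^2/\alpha)I$ gives the rate $\kappa/\sqrt{\kappa^2+4}$. The best rate stated in [1] is $\kappa/\sqrt{\kappa^2+2}$, and the corrected argument gives $\kappa/\sqrt{\kappa^2+1}$.

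### 4.2 The optimal block-diagonal relaxation

Let $\mathcal H$ be block diagonal and let $\mathcal A_e$ be strictly block upper triangular. Put

$$E=\mathcal H^{-1/2}\mathcal A_e\mathcal H^{-1/2},\qquad\sigma=\inf_J\|\operatorname{Im}E-J\|,\qquad r_*=\inf_{\mathcal L}r(\mathcal L).$$

Here $J$ ranges over self-adjoint block-diagonal operators and $\mathcal L$ over all block-diagonal operators. By Theorems 1 and 2, $r_*$ is the best rate that can be guaranteed.

Following Young [12], we call the coupling *consistently ordered* if there are integers $p_1,\dots,p_n$ such that $p_j=p_i+1$ whenever $E_{ij}\ne0$. This holds for two fields, and for any ordering of fields coupled along a tree.

**Theorem 3.** *Under these assumptions,*

$$1+\sigma^2\le\frac1{1-r_*^2}\le1+\sigma^2+\lceil\log_2n\rceil^2.$$

*If the coupling is consistently ordered, then $\sigma=\nu(E)$ and $r_*=\sigma/\sqrt{1+\sigma^2}$. This rate is attained by $\mathcal L=\sigma^2\mathcal H$.*

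*Proof.* A block-diagonal change of variables gives $\mathcal H=I$. For $0\le\rho<1$ put $\eta^2=\rho^2/(1-\rho^2)$. By (5), $r\le\rho$ if and only if the numerical range of $\mathcal N$ lies in $\{z:|z|\le\rho(1+\operatorname{Re}z)\}$. This set is the ellipse

$$\frac{(\operatorname{Re}z-\eta^2)^2}{1+\eta^2}+(\operatorname{Im}z)^2\le\eta^2. \tag{9}$$

In particular, $r\le\rho$ implies $\sigma\le\|\operatorname{Im}\mathcal L-\operatorname{Im}E\|\le\eta$. This is the lower bound.

For the upper bound, fix $J$ and put $s=\|\operatorname{Im}E-J\|$ and $m=\lceil\log_2n\rceil$. We first show that $\|\operatorname{Re}E\|\le ms$, using the standard dyadic decomposition of a triangular operator (cf. [13]).

Add trivial fields so that $n=2^m$. For $l=1,\dots,m$, divide the fields into consecutive groups of $2^l$. Let $E_l$ retain from $E$, in each group, the corner that couples its first half to its second half. Then $E=\sum_lE_l$. If $F$ is such a corner, then $F/(2i)$ is a corner of $\operatorname{Im}E-J$, so $\|F\|\le2s$. The operator $\operatorname{Re}E_l$ is a direct sum of operators of norm $\|F\|/2$. Hence $\|\operatorname{Re}E_l\|\le s$, as needed.

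Now choose $\eta^2=s^2+m^2$ and $\mathcal L=\eta^2I+iJ$. On the numerical range of $\mathcal N$, the left-hand side of (9) is at most

$$\frac{m^2s^2}{1+\eta^2}+s^2\le\eta^2.$$

Taking the infimum over $J$ proves the upper bound.

In the consistently ordered case, the unitary operator $U_t=\operatorname{diag}(\exp(ip_jt)I)$ satisfies $U_t^*EU_t=\exp(it)E$. So $\|\operatorname{Im}(\exp(it)E)\|$ is independent of $t$, and $\nu(E)=\|\operatorname{Im}E\|$. Conjugation by $U_\pi$ changes the sign of $\operatorname{Im}E$ and fixes $J$. The triangle inequality then gives $\|\operatorname{Im}E\|\le\|\operatorname{Im}E-J\|$, so $\sigma=\nu(E)$. For $\mathcal L=\sigma^2I$, the numerical range of $\mathcal N$ lies in the disc with centre $\sigma^2$ and radius $\sigma$. This disc is contained in (9) with $\eta=\sigma$. ∎

For real data, $J$ may be replaced by $(J-\bar J)/2$, so the relaxation above can be taken real.

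**Remark 3.** The gain over estimates based on $\|\mathcal A_e\|$ can be unbounded. Let $\mathcal A=I+K$, with $K_{ij}=t/(j-i)$ for $i\ne j$ and $K_{ii}=0$, and take $\mathcal H=I$. Hilbert's inequality gives $\sigma\le\pi t/2$. Testing on a constant vector gives $\|\mathcal A_e\|\ge t(\log n-1)$. For $t\ge\log n$, Theorem 3 thus reduces $(1-r^2)^{-1}$ from order $t^2\log^2n$ to order $t^2$.

**Remark 4.** The lower bound concerns stationary block-diagonal relaxation, when nothing is known beyond $\mathcal H$ and $\mathcal A_e$. More structure allows faster rates, as in SOR theory [12]. So does triangular relaxation. If $\mathcal H=\alpha I$, $\ell=\|\mathcal A_e+\mathcal A_e^*\|$ and $\mathcal L=\ell I-\mathcal A_e^*$, then $0\le\mathcal N\le2\ell I$ and $r\le2\ell/(\alpha+2\ell)$. This is the known extrapolation device of [14, 15].

## 5. Approximate Schur-based methods

We now consider two fields, with $\mathcal A_e=\begin{bmatrix}0&B\\0&0\end{bmatrix}$.

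### 5.1 Relaxation of both equations

The operator $\mathcal H$ need not be block diagonal here. Let $H_u$ and $H_v$ be its diagonal blocks, and define $\hat C$ by

$$\mathcal H=\operatorname{Re}\begin{bmatrix}H_u&B\\\hat C&H_v\end{bmatrix}.$$

For a coercive linear system $\mathcal A=\begin{bmatrix}A&B\\C&D\end{bmatrix}$ we may always take $\mathcal H=\operatorname{Re}\mathcal A$, and then $\hat C=C$. The same is true if $\operatorname{Re}A$ and $\operatorname{Re}D$ are replaced by lower bounds that keep $\mathcal H$ coercive.

For $0\le\theta\le1$, put

$$\mathcal L_\theta=-\frac12\begin{bmatrix}\theta\,BH_v^{-1}\hat C&0\\0&(1-\theta)\,\hat CH_u^{-1}B\end{bmatrix}.$$

This is the alternate Schur-based operator of [1], with weights that sum to $1/2$. Let $\kappa$ be the least constant such that

$$\max\big\{\|Bv\|_{H_u^{-1}},\ \|B^*u\|_{H_v^{-1}}\big\}\le\kappa\,\|(u,v)\|_{\mathcal H}\qquad\forall u,v.$$

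It is always finite, and $\kappa\le\|B\|/\alpha$ if $\mathcal H\ge\alpha I$.

**Theorem 4.** *For every $\theta\in[0,1]$,*

$$r(\mathcal L_\theta)\le\frac\kappa{\sqrt{\kappa^2+4}}<1.$$

*If $\mathcal H$ is block diagonal, equality holds and $\mathcal L_\theta$ is optimal among all block-diagonal relaxation operators.*

*Proof.* We may assume $B\ne0$. For $x=(u,v)$ and $\mathcal L=\operatorname{diag}(L_u,L_v)$,

$$\langle\Phi(\zeta)x,x\rangle=\|u\|_{H_u}^2+\|v\|_{H_v}^2+\operatorname{Re}\langle(\zeta B+\hat C^*)v,u\rangle+\operatorname{Re}\big[(1-\zeta)(\langle L_uu,u\rangle+\langle L_vv,v\rangle)\big].$$

Let $\theta=0$, so that $L_u=0$ and $\langle L_vv,v\rangle=-\frac12\langle Bv,\hat C^*v\rangle_{H_u^{-1}}$. When we complete the square in $u$, the remaining terms linear in $\zeta$ cancel:

$$\langle\Phi(\zeta)x,x\rangle=\Big\|u+\tfrac12H_u^{-1}(\zeta B+\hat C^*)v\Big\|_{H_u}^2+s_v(v)-\frac{|\zeta|^2-1}4\|Bv\|_{H_u^{-1}}^2,$$

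where

$$s_v(v)=\|v\|_{H_v}^2-\tfrac14\|(B+\hat C^*)v\|_{H_u^{-1}}^2=\min_u\|(u,v)\|_{\mathcal H}^2.$$

For $\theta=1$, completing the square in $v$ gives

$$\langle\Phi(\zeta)x,x\rangle=\Big\|v+\tfrac12H_v^{-1}(\bar\zeta B^*+\hat C)u\Big\|_{H_v}^2+s_u(u)-\frac{|\zeta|^2-1}4\|B^*u\|_{H_v^{-1}}^2,$$

where $s_u(u)=\min_v\|(u,v)\|_{\mathcal H}^2$.

By the definition of $\kappa$, both expressions are non-negative when $|\zeta|^2=1+4/\kappa^2$. Since $\Phi$ is affine in $\theta$, the same holds for all $\theta\in[0,1]$. Lemma 1(i) gives the bound.

If $\mathcal H$ is block diagonal, then $\kappa=\|E\|=2\sigma$, and Theorem 3 gives optimality. ∎

**Remark 5.** The weights cannot be omitted. For $\mathcal A=\begin{bmatrix}1&b\\b&1\end{bmatrix}$, the unweighted alternate operator of [1] is $\mathcal L=-b^2I$. The iteration (4) then has determinant $b^4/(1-b^2)^2$. It diverges for $1/2<b^2<1$, although $\mathcal A$ is positive definite.

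**Remark 6.** The construction extends to $n$ fields with $\mathcal H=\operatorname{diag}(H_j)$. Let $B_{ij}$, $i<j$, be the blocks of $\mathcal A_e$, and let $d_i$ count the non-zero blocks in row or column $i$. Apply Theorem 4 with $\theta=0$ to each coupled pair, using $H_i/d_i$ and $H_j/d_j$. By Lemma 1(iii), the relaxation

$$L_j=\frac12\sum_{i<j}d_iB_{ij}^*H_i^{-1}B_{ij}$$

satisfies the bound of Theorem 4 with $\kappa=\max_{i<j}\sqrt{d_id_j}\,\|H_i^{-1/2}B_{ij}H_j^{-1/2}\|$.

### 5.2 Block-Gauss-Seidel iterations with single relaxation

Now let both linear couplings $B$ and $C$ be given, and consider

$$A(u^{k+1})+Bv^k=f_1,\qquad Cu^{k+1}+D(v^{k+1})+L(v^{k+1}-v^k)=f_2. \tag{10}$$

Fix a self-adjoint, coercive approximation $\mathbb A$, an accuracy $\delta\in[0,1]$, and a self-adjoint $H_v$, which need not be coercive. Let $\mathcal K$ be the class of systems in which $D$ is $H_v$-monotone and $A$ is a bijection satisfying

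$$\|A^{-1}(y)-A^{-1}(y')-\mathbb A^{-1}(y-y')\|_{\mathbb A}\le\delta\|y-y'\|_{\mathbb A^{-1}}\qquad\forall y,y'. \tag{11}$$

Expanding the square shows that every $\frac12\mathbb A$-monotone $A$ satisfies (11) with $\delta=1$. If $A$ is self-adjoint and $m_0P\le A\le m_1P$ with $m_0>0$ and $P$ self-adjoint and coercive, then (11) holds with

$$\mathbb A=\frac{2m_0m_1}{m_0+m_1}P,\qquad\delta=\frac{m_1-m_0}{m_1+m_0}.$$

For $P=\operatorname{diag}(A)$, this is a rescaled partial Jacobi approximation.

Put

$$g(v)=\langle H_vv,v\rangle-\operatorname{Re}\langle C\mathbb A^{-1}Bv,v\rangle,\qquad p(v)=\delta\,\|Bv\|_{\mathbb A^{-1}}\|C^*v\|_{\mathbb A^{-1}}.$$

The lower bounds use an elementary interpolation.

**Lemma 2.** *Let $H$ be self-adjoint, $v\ne0$ and $\operatorname{Re}\langle y,v\rangle\ge\langle Hv,v\rangle$. There is a linear $D$ with $\operatorname{Re}D\ge H$ and $Dv=y$.*

*Proof.* Scale so that $\|v\|=1$, and put $z=y-Hv$. Define

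$$Dx=Hx+\langle x,v\rangle z-\langle x,z\rangle v+\langle v,z\rangle\langle x,v\rangle v.$$

Then $Dv=y$ and $\operatorname{Re}\langle(D-H)x,x\rangle=\operatorname{Re}\langle z,v\rangle\,|\langle x,v\rangle|^2\ge0$. ∎

**Theorem 5.** *The following statements hold in real or complex spaces.*

*(a) Suppose that $g(v)-p(v)\ge c\|v\|^2$ for all $v$ and some $c>0$. Then*

$$\rho_*=\sup_{v\ne0}\frac{p(v)}{g(v)}<1.$$

*Every system in $\mathcal K$ has a unique solution. For $L=-C\mathbb A^{-1}B$, the iteration (10) satisfies*

$$\|Be_v^{k+1}\|_{\mathbb A^{-1}}\le\rho_*\|Be_v^k\|_{\mathbb A^{-1}},\qquad\|e_u^{k+1}\|+\|e_v^{k+1}\|\le c'\|Be_v^k\|_{\mathbb A^{-1}},$$

*with $c'$ independent of $k$ and of the system.*

*(b) Under the same assumption, let $L$ be any linear operator and let $0<\rho<\rho_*$. Then $\mathcal K$ contains a linear system for which (10) admits an error sequence $e_v^k=\lambda^ke_v^0\ne0$ with $\lambda\in\{\rho,-\rho\}$.*

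*(c) If $p(v)>g(v)$ for some $v$, then $\mathcal K$ contains a singular linear system.*

*Proof.* (a) We have $p(v)\le c''\|v\|^2$ for some $c''$, so $\rho_*\le c''/(c''+c)<1$. By (11), the reduced map $v\mapsto D(v)+CA^{-1}(f_1-Bv)$ is $cI$-monotone. Hence the solution exists and is unique. The map $D+L$ is also $cI$-monotone, so the iteration is well defined.

By (11),

$$e_u^{k+1}=-\mathbb A^{-1}Be_v^k+\xi,\qquad\|\xi\|_{\mathbb A}\le\delta\|Be_v^k\|_{\mathbb A^{-1}}.$$

The second error equation becomes $D(v^{k+1})-D(v)+Le_v^{k+1}=-C\xi$. Testing with $e_v^{k+1}$ gives

$$g(e_v^{k+1})\le\delta\,\|C^*e_v^{k+1}\|_{\mathbb A^{-1}}\|Be_v^k\|_{\mathbb A^{-1}}.$$

Together with the formula for $e_u^{k+1}$, this yields the second estimate. Multiplying by $\|Be_v^{k+1}\|_{\mathbb A^{-1}}$ and using $p\le\rho_*g$ yields the first.

(b), (c) In case (c), put $\rho=1$. In both cases there is $v$ with $p(v)>\rho g(v)$. If $p(v)=0$, set $Z=0$. Otherwise let

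$$Zy=\delta'\,\frac{\langle y,\mathbb A^{-1}Bv\rangle\,\mathbb A^{-1}C^*v}{\|Bv\|_{\mathbb A^{-1}}\|C^*v\|_{\mathbb A^{-1}}},$$

with $\delta'<\delta$ close to $\delta$. In either case, $p':=\langle CZBv,v\rangle>\rho g(v)$.

Put $\tau=\operatorname{Re}\langle(L+C\mathbb A^{-1}B)v,v\rangle$. In case (b), choose $\lambda=\rho$ if $\tau\ge0$ and $\lambda=-\rho$ otherwise. In case (c), choose $\lambda=1$. Then $(\lambda^{-1}-1)\tau\ge0$.

Define $A^{-1}=\mathbb A^{-1}+\operatorname{sign}(\lambda)Z$. This operator is coercive, because $Z=0$ or $\delta'<1$, and (11) holds. The vector $y=\lambda^{-1}(L+CA^{-1}B)v-Lv$ satisfies

$$\operatorname{Re}\langle y,v\rangle-\langle H_vv,v\rangle=(\lambda^{-1}-1)\tau+\frac{p'}\rho-g(v)>0.$$

Lemma 2 provides an admissible $D$ with $Dv=y$, that is,

$$\lambda(D+L)v=(L+CA^{-1}B)v.$$

The error recursion of (10) is $(D+L)e_v^{k+1}=(L+CA^{-1}B)e_v^k$, so (b) follows. For $\lambda=1$, the vector $(-A^{-1}Bv,v)$ lies in the kernel of the system, which proves (c). ∎

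**Remark 7.** Apart from the borderline case $\inf_{\|v\|=1}(g-p)=0$, the approximate Schur complement therefore converges whenever all systems in $\mathcal K$ are uniquely solvable. No other $L$ has a better worst-case rate. For fixed $\mathbb A$, this rate is proportional to the approximation error $\delta$. If $C=-B^*$ and $H_v\ge0$, then $\rho_*\le\delta$ for every coupling strength.

### 5.3 Block-symmetric and block-skew-symmetric cases

Let $C=\varepsilon B^*$ with $\varepsilon=\pm1$. Let $H_u$ and $H_v$ be self-adjoint and coercive, and put $\kappa_0=\|H_u^{-1/2}BH_v^{-1/2}\|$. If $\varepsilon=1$, assume that $\kappa_0<1$.

**Theorem 6.** *For all $H_u$-monotone $A$ and $H_v$-monotone $D$, the iteration (10) with $L=-\frac\varepsilon2B^*H_u^{-1}B$ converges with rate at most*

$$\rho_*=\frac{\kappa_0^2}{2-\varepsilon\kappa_0^2}.$$

*Over complex spaces, no relaxation $\operatorname{diag}(L_u,L_v)$ of both equations has a smaller worst-case rate on this class.*

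*Proof.* The first statement is Theorem 5(a) with $\mathbb A=2H_u$ and $\delta=1$.

For the second, assume $B\ne0$ and normalise $H_u$ and $H_v$ to identities. Choose unit vectors such that $b=\langle Bv,u\rangle>0$ is arbitrarily close to $\kappa_0$. Put $R=2/b^2-\varepsilon>1$. For $\zeta=1\pm i\sqrt{R^2-1}$, let

$$P=1+\operatorname{Re}\big((1-\zeta)\langle L_uu,u\rangle\big),\qquad Q=1+\operatorname{Re}\big((1-\zeta)\langle L_vv,v\rangle\big).$$

The average of $P+Q$ over the two signs is $2$, so we can fix a sign with $P+Q\le2$. There is then $t>0$ with $t\ge P$ and $1/t\ge Q$: take $t=P$ if $P>0$, and $t$ small otherwise.

Let $\omega$ be the principal square root of $\varepsilon b^2\zeta$. Then $(\operatorname{Re}\omega)^2=b^2(R+\varepsilon)/2=1$. With $\gamma=-t\omega/(\zeta b)$, we have $-\zeta\gamma b=t\omega$ and $-\varepsilon b/\gamma=\omega/t$. Hence Lemma 2 gives linear operators with $\operatorname{Re}A\ge I$, $\operatorname{Re}D\ge I$ and

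$$Au=-(1-\zeta)L_uu-\zeta\gamma Bv,\qquad Dv=-(1-\zeta)L_vv-\gamma^{-1}Cu.$$

The sequence $e^k=\zeta^{-k}(u,\gamma v)$ solves the error recursion of (4). Its rate is $1/R=b^2/(2-\varepsilon b^2)$, which tends to $\rho_*$ as $b\to\kappa_0$. ∎

**Remark 8.** Upper bounds of this form are known for the fixed-stress scheme [2, 3]. What Theorem 6 adds is optimality over all pairs of relaxation operators. For $\varepsilon=-1$, $H_u=\alpha_AI$ and $H_v=\alpha_DI$, the bound in [1, Theorem 3] and the remark following it gives order $\kappa_0^4$ iterations per digit when $\kappa_0$ is large. The optimal number is $(\kappa_0^2/2)\log10$ to leading order.

## 6. Application to the model problems

### 6.1 Quad-Laplacian model

Consider the weak form of (2) on any closed subspace of $H_0^1(\Omega)$, with $\mathcal H=\operatorname{Re}\mathcal A$. Relax the two equations by diffusion operators with coefficients

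$$\ell_u=-\theta\,\frac{m_{uv}m_{vu}}{2m_{vv}},\qquad\ell_v=-(1-\theta)\frac{m_{uv}m_{vu}}{2m_{uu}},\qquad0\le\theta\le1.$$

These are local Schur complements, in the spirit of [16]. For the $2\times2$ coefficient matrix at a point, Theorem 4 applies with

$$\kappa^2=\frac{4m_{uv}^2}{4m_{uu}m_{vv}-(m_{uv}+m_{vu})^2}.$$

Integration and Lemma 1(iii) give

$$r^2\le\operatorname*{ess\,sup}_{\Omega}\ \frac{m_{uv}^2}{m_{uv}^2+4m_{uu}m_{vv}-(m_{uv}+m_{vu})^2}<1.$$

The relaxation has the same sparsity as the diagonal blocks. The bound is independent of the mesh and involves only pointwise ratios of the coefficients, so spatial contrast does not enter it.

### 6.2 Dual-porosity model

Discretise (3) in a conforming finite element space with the $L^2$ inner product. Let $\lambda_u,\lambda_v>0$ be lower bounds for the two diffusion operators. Theorem 6 applies with $\varepsilon=1$ and

$$\kappa_0^2=\frac{\beta^2}{(\beta+\lambda_u)(\beta+\lambda_v)}<1.$$

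The negative relaxation $L=-\beta^2I/(2(\beta+\lambda_u))$ therefore converges for every $\beta>0$, with rate at most $\kappa_0^2/(2-\kappa_0^2)$. The corresponding bound without relaxation is $\kappa_0^2$.

## 7. Conclusions

The worst-case behaviour of a relaxed splitting scheme is described by the numerical radius (5). This criterion requires no symmetry or sign of the relaxation operator and allows a non-linear monotone implicit part. For block-Gauss-Seidel iterations with block-diagonal data, it is exact over complex spaces. For two fields, weighted Schur-based relaxation converges for every coercive linear system, and it is optimal in the classes of Theorems 4–6.

Two questions remain. One is the exact optimum for couplings that are not consistently ordered, where Theorem 3 leaves an additive gap. The other is the best relaxation of both equations when $B$ and $C$ are known but unrelated.
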